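# Asynchronous Parallel Optimization with Random Delays: The Sharp Stepsize Threshold Under the Polyak-Łojasiewicz Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stepsize rules for asynchronous block coordinate descent shrink with the number $n$ of processors. These rules guard against adversarial delays, so one might expect the dependence on $n$ to disappear when delays are random. We determine this dependence, up to constant factors, for independent message latencies drawn from any fixed distribution. Below an explicit stepsize threshold, every smooth Polyak-Łojasiewicz function is minimized at a linear rate. Above it, the iterates grow exponentially on a strongly convex function chosen before the latencies are drawn. The threshold is independent of $n$ exactly when the largest latency is less than three times one plus the smallest. Otherwise it is of order $n^{-1/4}, n^{-1/3}, n^{-3/8},\dots$ for bounded latencies. When messages are lost with probability $p$, it is of order $n^{-1/2}\exp\big(\frac12\sqrt{\ln n\,\ln(1/p)}\big)$. Quadratic objectives suffer no such penalty. For bounded latencies, delaying every message by a fixed amount removes the penalty for all smooth Polyak-Łojasiewicz functions.

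## I. Introduction

Large problems in learning, estimation, and control are often solved by dividing the decision variables among processors that do not wait for one another. Each processor then works with outdated copies of the other variables, and the stepsize must be reduced to keep the iteration stable. The size of this reduction determines how well the method scales.

This paper studies that reduction for objectives satisfying the Polyak-Łojasiewicz (PL) condition, which gives linear convergence without convexity [2]. Yazdani and Hale [1] proved that asynchronous block coordinate descent (BCD) converges linearly on such objectives when delays are bounded and the stepsize is small enough. Their analysis builds on [3], [4]. For $n$ processors, delay bound $B$, and smoothness constant $L$, the best general stepsize rule we know is of order $1/(LB\sqrt n)$ [5]. Sparsity and blockwise smoothness constants can improve it [6], [7].

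All of these results allow the delays to be chosen by an adversary. The experiments in [1] and [7] instead use random delays, as do standard models of communication networks. This raises a basic question: is the dependence on $n$ real when delays are random?

Random delays have been analyzed for linear iterations [8], and for shared-memory methods in which a worker updates a randomly selected block [9], [10]. Tight limits on parallelism are known in shared memory under adversarial scheduling [11]. In the model of [1], each processor owns a block and keeps a stale value until a newer one arrives. Its delays are therefore correlated with the iterates, even when all messages have independent latencies. To our knowledge, the effect of this correlation on the admissible stepsize has not been determined.

***Contributions:*** For every latency distribution we define an explicit number $W\in[1,\sqrt n]$ and prove the following.

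- For stepsizes $\gamma\le c/(LW)$, the expected optimality gap of every $L$-smooth $\mu$-PL function decays at least as fast as $(1-\gamma\mu)^t$. For each bounded latency distribution, this improves the rule of [5] by a power of $n$.
- For $\gamma\ge C/(LW)$, the algorithm is unstable on a fixed strongly convex function. The expected gap diverges, and the gap itself grows exponentially with overwhelming probability over a superpolynomially long horizon. Hence the best worst-case rate is $1-\Theta(\mu/(LW))$.
- Quadratic objectives admit a stepsize independent of $n$. An analysis of least squares can therefore overestimate the safe stepsize by a factor $n^{1/2-o(1)}$.
- If latencies are smaller than $B$, holding each message for $\lceil B/2\rceil$ extra steps makes the stepsize $1/(50LB)$ safe for every $n$.

The convergence proof uses resampling, as in the theory of algorithmic stability [12]. The divergence proof prescribes trajectories and interpolates a function through them, as in [13], [14], using Wells's extension theorem [15], [16]. Its new ingredient is a single objective that makes the iterates record and amplify the realized pattern of delays.

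Section II gives the model, and Section III states the results. Section IV evaluates the threshold for common latency distributions, and Section V concludes. Proofs are in the Appendix.

## II. Background and Asynchronous Algorithm

We write $[n]=\{1,\dots,n\}$ and assume $n\ge2$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on the latency distribution.

### A. Optimization Problem

The processors minimize a differentiable function $f:\mathbb R^m\to\mathbb R$ with finite infimum $f^*$.

**Definition 1.** The function $f$ is *$\mu$-PL* if $\frac12\|\nabla f(x)\|^2\ge\mu(f(x)-f^*)$ for all $x$. It is *$L$-smooth* if $\nabla f$ is $L$-Lipschitz. △

**Assumption 1.** The function $f$ is $L$-smooth and $\mu$-PL, where $0<\mu\le L$.

Every $\mu$-strongly convex function is $\mu$-PL.

### B. Asynchronous Parallel Block Coordinate Descent

Split $x=(x_1,\dots,x_n)$ into blocks, and let $\nabla_if$ be the gradient with respect to $x_i$. Processor $i$ owns $x_i$. At each time $\tau$, processor $j$ sends $x_j(\tau)$ to every $i\ne j$, and this message is available from time $\tau+\ell_{ij}(\tau)$ onward. We set $x(\tau)=x(0)$ for $\tau<0$.

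**Assumption 2.** The latencies $\ell_{ij}(\tau)$, for $i\neq j$ and $\tau\in\mathbb Z$, are independent copies of a random variable $\ell\in\{0,1,\dots,\infty\}$ with $\mathbb P(\ell<\infty)>0$.

Infinite latency represents a lost message. Each processor uses the newest value it has received. The age of that value is

$$a_{ij}(t)=\min\{k\ge0:\ell_{ij}(t-k)\le k\}\quad(j\ne i),\qquad a_{ii}(t)=0 .$$

> **Algorithm 1: Asynchronous BCD**
>
> **Input:** a stepsize $\gamma>0$ and a point $x(0)$.
>
> For $t=0,1,\dots$, each processor $i$:
> 1. forms its local copy $x^i(t)=\big(x_j(t-a_{ij}(t))\big)_{j\in[n]}$;
> 2. sets $x_i(t+1)=x_i(t)-\gamma\nabla_if(x^i(t))$;
> 3. sends $x_i(t+1)$ to the other processors.

If $\ell<B$ almost surely, every realization is a partially asynchronous execution in the sense of [1], [3].

Let $d$ be the smallest value that $\ell$ takes with positive probability, and define

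$$D=d+1,\qquad p=\mathbb P(\ell>d)<1,\qquad q_k=\prod_{l=0}^{k-1}\mathbb P(\ell>l).$$

An update needs at least $D$ steps to influence an update of another processor. We call this one *hop*. For $j\ne i$ we have $a_{ij}(t)\ge d$ and $\mathbb P(a_{ij}(t)\ge k)=q_k$. Moreover, $q_k=1$ for $k\le d$, and $q_{k+1}\le pq_k$ for $k\ge d$.

**Definition 2.** The *price of asynchrony* is

$$W=\max\Big\{1,\ \max_{K\ge3}\ \min\big\{\sqrt{n\,q_{KD}},\ n^{\frac{K-2}{2K-2}}\big\}\Big\},\tag{1}$$

where $K$ ranges over integers. △

## III. Convergence Analysis

We first prove convergence below the threshold $1/(LW)$ and divergence above it, each up to a constant. We then give two settings that avoid the price. Throughout, $F(t)=f(x(t))-f^*$ and Assumption 2 holds.

### A. Convergence Under the PL Inequality

**Theorem 1.** There is $c>0$, depending only on the distribution of $\ell$, such that the following holds. If $f$ satisfies Assumption 1 and $0<\gamma\le c/(LW)$, then

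$$\mathbb E F(t)\le(1-\gamma\mu)^tF(0)\qquad\text{for all }t\ge0.\tag{2}$$

*Proof:* See Appendix A. ∎

### B. Divergence Above the Threshold

**Theorem 2.** There is $C$, depending only on the distribution of $\ell$, such that the following holds. For every $n$, $L$, and $\gamma\ge C/(LW)$, there are block dimensions, an $L$-smooth and $(L/8)$-strongly convex function $f$, and a point $x(0)$, all nonrandom, for which $\mathbb EF(t)\to\infty$.

If $\gamma>2/L$, the divergence is deterministic. If $\gamma\le2/L$, there is a positive integer $Q=O(\log n)$ such that, for every $T$, with probability at least $1-Te^{-n^{1/3}}$,

$$F(t)\ge n^{-Q-2}\,4^{t/Q}F(0)\qquad\text{for all }t\le T.\tag{3}$$

In this case the dimension is $n^{O(Q)}$, and $Q<B$ whenever $\ell<B$ almost surely.

*Proof:* See Appendix B. ∎

The mechanism is as follows. Smoothness limits the variation of the whole gradient, while processor $i$ uses only block $i$ of the gradient at its own copy. If $f$ can recognize whose copy it is being evaluated at, it can place all of the permitted variation in that processor's block. A signal is then amplified by a factor of order $G=\gamma L\sqrt n$ per hop.

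The set of updates that a processor has missed acts as its signature. Our objective makes each processor record its signature and makes the other processors amplify the record. After $K$ hops the record is large enough if $G^{K-1}\gtrsim\sqrt n$. Enough of the signature remains to be recognized if $G\sqrt{q_{KD}}\gtrsim1$. These two conditions produce the two terms in (1).

**Corollary 1.** Let $L/\mu\ge8$. Let $\varrho(\gamma)$ be the supremum of $\limsup_t(\mathbb EF(t))^{1/t}$ over all dimensions, initial points, and functions satisfying Assumption 1. Then

$$1-\inf_{\gamma>0}\varrho(\gamma)=\Theta\Big(\frac{\mu}{LW}\Big).$$

The same holds if the supremum is restricted to $\mu$-strongly convex functions.

*Proof:* Theorem 1 gives $\varrho(c/(LW))\le1-c\mu/(LW)$. For $\gamma\ge C/(LW)$, Theorem 2 gives $\varrho(\gamma)\ge1$. For smaller $\gamma$, the function $\frac\mu2\|x\|^2$ gives $\varrho(\gamma)\ge(1-\gamma\mu)^2\ge1-2C\mu/(LW)$. ∎

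Smooth strongly convex functions satisfy the Regularity Condition considered in [1], and smooth functions satisfying that condition are PL [1, Lemma 1]. The stepsize threshold for that class is therefore also of order $1/(LW)$.

### C. Convergence Without the Price

**Theorem 3.** There is $c>0$, depending only on the distribution of $\ell$, such that (2) holds for every $n$, every quadratic $f$ satisfying Assumption 1, and every $0<\gamma\le c/L$.

*Proof:* See Appendix A. ∎

For general objectives, the amplification can be prevented by making hops longer.

**Theorem 4.** Let $f$ satisfy Assumption 1. Suppose that each message is held for $P$ steps before it is sent, so that $\ell$ is replaced by $\ell+P$.

1. If $\ell<B$ almost surely and $P=\lceil B/2\rceil$, then (2) holds for $0<\gamma\le1/(50LB)$.
2. If $p>0$ and $P=\lceil\ln n/(2\ln(1/p))\rceil$, then (2) holds for $0<\gamma\le c/(L\ln n)$, where $c>0$ depends only on the distribution of $\ell$.

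*Proof:* See Appendix A. ∎

This modification uses only a queue at each sender. The local copies remain inconsistent, and no processor waits for a message.

## IV. Case Study

We evaluate (1) for three families of distributions, with the distribution fixed and $n\to\infty$.

*Bounded latencies.* Let $\bar d$ be the largest value of $\ell$. Then $q_{KD}>0$ exactly when $KD\le\bar d$. If $\bar d<3(d+1)$, then $W=1$. Otherwise, for large $n$,

$$W=n^{\frac{K-2}{2K-2}},\qquad K=\Big\lfloor\frac{\bar d}{d+1}\Big\rfloor .$$

For latencies uniform on $\{0,\dots,\bar d\}$, this gives the following thresholds.

| Largest latency $\bar d$ | $\le2$ | $3$ | $4$ | $5$ | $9$ |
|---|---|---|---|---|---|
| Order of the largest safe $\gamma L$ | $1$ | $n^{-1/4}$ | $n^{-1/3}$ | $n^{-3/8}$ | $n^{-7/16}$ |

For example, latencies uniform on $\{0,1,2,3\}$ give $W=n^{1/4}$. Adding one step to every latency gives $W=1$. The slower network thus has a better worst-case rate, by a factor of order $n^{1/4}$.

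*Lost messages.* Let $\ell=\infty$ with probability $p\in(0,1)$, and let $\ell=0$ otherwise. Then $D=1$ and $q_k=p^k$. With $\lambda=\ln(1/p)$ and $n$ large,

$$\ln\frac{\sqrt n}{W}=\min_{K\ge3}\max\Big\{\frac{\lambda K}2,\frac{\ln n}{2K-2}\Big\}.$$

The maximum is at least the geometric mean of its two arguments, hence at least $\frac12\sqrt{\lambda\ln n}$. At $K=\lceil\sqrt{\ln n/\lambda}\,\rceil+1$ it is at most $\frac12\sqrt{\lambda\ln n}+\lambda$. Therefore

$$W=\Theta\Big(\sqrt n\,\exp\big(-\tfrac12\sqrt{\ln n\,\ln(1/p)}\big)\Big).$$

*Geometric latencies.* If $\mathbb P(\ell>l)=p^{l+1}$ with $p\in(0,1)$, then $q_k=p^{k(k+1)/2}$. Balancing the two terms gives $W=\sqrt n\exp\big(-\Theta((\ln n)^{2/3})\big)$.

More generally, if $\ell$ is unbounded, then every $q_k$ is positive and $W=n^{1/2-o(1)}$.

## V. Conclusions

We determined how the stepsize threshold and the best worst-case rate of asynchronous BCD depend on the number of processors, for every distribution of independent latencies. Randomness removes this dependence for quadratics. For general smooth PL functions, it does so exactly when no latency is as long as three hops.

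The results concern a common constant stepsize and processors that update at every step. We have not optimized the dependence of the constants on the latency distribution. Theorem 2 gives divergence in expectation and growth over long horizons, and does not assert almost sure divergence. Random computation times and almost sure behavior above the threshold remain open.

## VI. Appendix

### A. Proofs of Convergence

For a random vector $X$, write $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$. Set $\eta=\gamma L$ and $G=\eta\sqrt n$, and define

$$\Delta(t)=x(t+1)-x(t),\qquad e_i(t)=\nabla_if(x^i(t))-\nabla_if(x(t)).$$

Let $v(t)=\|\Delta(t)\|_2$ and $v_i(t)=\|\Delta_i(t)\|_2$. These vanish for $t<0$. They are finite because each $x(t)$ takes finitely many values.

The first lemma reduces convergence to a bound on the gradient error.

**Lemma 1.** Suppose that $\|e(t)\|_2\le L\sum_{k\ge1}w_kv(t-k)$ for all $t\geq 0$, where $w_k\ge0$. If $\eta\le\frac12$ and

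$$\eta\sum_{k\ge1}w_k\exp(\eta k)\le\tfrac12,\tag{4}$$

then (2) holds.

*Proof:* Since $\Delta=-\gamma(\nabla f+e)$, we have

$$\langle\nabla f,\Delta\rangle=\tfrac\gamma2\|e\|^2-\tfrac\gamma2\|\nabla f\|^2-\tfrac1{2\gamma}\|\Delta\|^2 .$$

Smoothness and the PL inequality therefore give

$$\mathbb EF(t+1)\le(1-\gamma\mu)\mathbb EF(t)-\frac{1-\eta}{2\gamma}v(t)^2+\frac\gamma2\|e(t)\|_2^2.\tag{5}$$

Let $\beta=(1-\gamma\mu)^{-1}\le\exp(2\eta)$. Young's convolution inequality and (4) give

$$\gamma^2\sum_{t=0}^{T-1}\beta^t\|e(t)\|_2^2\le\Big(\eta\sum_kw_k\beta^{k/2}\Big)^2\sum_{t=0}^{T-1}\beta^tv(t)^2\le\frac14\sum_{t=0}^{T-1}\beta^tv(t)^2 .$$

Multiplying (5) by $\beta^{t+1}$ and summing over $0\le t<T$ yields $\beta^T\mathbb EF(T)\le F(0)$. ∎

The next lemma separates recent delays from the iterates by resampling them.

**Lemma 2.** Let $K\ge2$ and $\eta D\le\frac12$. The error bound in Lemma 1 holds with

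$$w_k=2\sqrt{q_k}+8(2+2DG)^{\lfloor k/D\rfloor-1}\mathbf 1_{\{D\le k<KD\}}+\sqrt{nq_k}\,\mathbf 1_{\{k\ge(K+1)D\}}.\tag{6}$$

*Proof:* Fix $t$ and put $A=(K+1)D-1$. For a trajectory $x$ and an age vector $a$, define

$$V(x,a)=\big(x_j(t-a_j)\big)_j=x(t)-\sum_{k\ge1}\big(\mathbf 1_{\{a_j\ge k\}}\Delta_j(t-k)\big)_j.\tag{7}$$

*Old updates.* Let $\hat a^i=(\min\{a_{ij}(t),A\})_j$. The event $\{a_{ij}(t)\ge k\}$ depends only on messages sent after time $t-k$, so it is independent of $\Delta(t-k)$. By (7),

$$\|x^i(t)-V(x,\hat a^i)\|_2\le\sum_{k>A}\sqrt{q_k}\,v(t-k).$$

Replacing $x^i(t)$ by $V(x,\hat a^i)$ in all $n$ blocks of $e(t)$ therefore costs at most the third term of (6).

*Resampling.* Draw fresh independent latencies $\ell^*_j(\tau)$ for all $j\in[n]$. Let $a^*$ be the age vector they produce at time $t$, capped at $A$.

Let $x^{(i)}$ be the run in which $\ell_{ij}(\tau)$ is replaced by $\ell_j^*(\tau)$ for $j\ne i$ and $t-A<\tau\le t$. Let $a^{*i}$ be $a^*$ with entry $i$ set to zero. Then $(x^{(i)},a^{*i})$ has the same distribution as $(x,\hat a^i)$. Define

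$$U_i(\tau)=\sum_{\tau'<\tau}\|\Delta^{(i)}(\tau')-\Delta(\tau')\| .$$

All entries of $a^*$ are at least $d$. Hence both $\|V(x^{(i)},a^*)-V(x,a^*)\|$ and $\|x^{(i)}(t-d)-x(t-d)\|$ are at most $U_i(t-d)$. Also, $a_i^*$ is independent of $x^{(i)}$, so

$$\|V(x^{(i)},a^{*i})-V(x^{(i)},a^*)\|_2\le\sum_k\sqrt{q_k}\,v_i(t-k).$$

Equality in distribution and the triangle inequality now give

$$\begin{aligned}\|\nabla_if(V(x,\hat a^i))-\nabla_if(x(t-d))\|_2\le{}&\|\nabla_if(V(x,a^*))-\nabla_if(x(t-d))\|_2\\&+L\sum_k\sqrt{q_k}\,v_i(t-k)+2L\|U_i(t-d)\|_2.\end{aligned}\tag{8}$$

Take the Euclidean norm over $i$. The point $V(x,a^*)$ is the same for all $i$, so the first terms contribute at most

$$L\|V(x,a^*)-x(t-d)\|_2\le L\sum_{k>d}\sqrt{q_k}\,v(t-k).$$

Replacing $\nabla f(x(t-d))$ by $\nabla f(x(t))$ adds at most $L\sum_{k=1}^{d}v(t-k)$. The second terms of (8) contribute at most $L\sum_k\sqrt{q_k}\,v(t-k)$. Together these give the first term of (6).

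*Propagation.* The resampled messages cannot arrive before time $t-A+1+d=t-KD+1$. Thus $U_i(t-KD+1)=0$.

A processor $l\ne i$ has the same ages in both runs. At time $\tau$, its two local copies differ by at most $U_i(\tau-d)$ outside block $l$, and by $x_l^{(i)}(\tau)-x_l(\tau)$ in block $l$. With $\zeta_i(\tau)=\|\Delta_i^{(i)}(\tau)-\Delta_i(\tau)\|$, it follows that

$$U_i(\tau+1)\le(1+\eta)U_i(\tau)+G\,U_i(\tau-d)+\zeta_i(\tau).$$

Since $U_i$ is nondecreasing and $(1+\eta)^D\le2$,

$$U_i(\tau+D)\le(2+2DG)U_i(\tau)+2\sum_{\tau'=\tau}^{\tau+D-1}\zeta_i(\tau').$$

Applying this $K-1$ times from $\tau=t-KD+1$ gives

$$U_i(t-d)\le2\sum_{k=D}^{KD-1}(2+2DG)^{\lfloor k/D\rfloor-1}\zeta_i(t-k).$$

Finally, $\|\zeta_i(\tau)\|_2\le2v_i(\tau)$, because the two runs have the same distribution. Taking the Euclidean norm over $i$ in the last term of (8) gives the second term of (6). ∎

*Proof of Theorem 1:* Let $K\ge2$ be the least integer with $\sqrt{nq_{(K+1)D}}\le W$, and put $N=n^{1/(2K-2)}$. Let $\eta\le c/W$ with $c\le1/(4D)$.

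Suppose first that $K\ge3$. Then $\sqrt{nq_{KD}}>W$, so (1) forces $N^{K-2}\le W$. Since $\sqrt n=N^{K-1}$, we obtain

$$G\le cN,\qquad N^{-2}<q_{KD}\le p^K .$$

The second inequality gives $N>p^{-K/2}$. Hence $K=O(W)$, and $K=O(1)$ if $N<4$. The first inequality gives $2+2DG\le\max\{4,N\}$. The second terms of (6) therefore sum to $O(\max\{4,N\}^{K-2})=O(W)$. If $K=2$, they sum to $8D$.

In both cases $\exp(\eta(K+1)D)=O(1)$. Choose $c$ small enough that $\sqrt p\exp(c)\le(1+\sqrt p)/2$. Because $q_{k+1}\le pq_k$ for $k\ge d$, the first and third terms of (6), weighted by $\exp(\eta k)$, sum to $O(1)$ and $O(W)$ respectively.

The left side of (4) is thus $O(c)$, and Lemma 1 applies when $c$ is small enough. ∎

*Proof of Theorem 3:* Let $A$ be the Hessian, with blocks $A_{ij}$. Let $A^\circ$ be $A$ with its diagonal blocks removed, so $\|A^\circ\|\le2L$. By (7), $e(t)=-\sum_ke^k$, where

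$$e_i^k=\sum_{j\ne i}\mathbf 1_{\{a_{ij}(t)\ge k\}}A_{ij}\Delta_j(t-k).$$

For fixed $k$, the indicators are independent of one another and of $\Delta=\Delta(t-k)$. Hence

$$\|e^k\|_2^2=q_k^2\,\mathbb E\|A^\circ\Delta\|^2+q_k(1-q_k)\sum_j\sum_{i\ne j}\mathbb E\|A_{ij}\Delta_j\|^2\le4q_kL^2v(t-k)^2 .$$

Lemma 1 applies with $w_k=2\sqrt{q_k}$ whenever $\eta$ is at most a small constant. ∎

*Proof of Theorem 4:* Apply Lemma 2 with $K=2$ to the distribution of $\ell+P$. Its hop time is $D'=D+P$, and $p$ is unchanged. In this proof $q_k$ refers to that distribution.

In part 1, $D'\le2B$ and every latency is less than $\min\{2B,3D'\}$. The third term of (6) vanishes, $w_k=0$ for $k\ge4B$, and $\sum_kw_k\le20B$. For $\eta\le1/(50B)$, the left side of (4) is at most $0.4\exp(0.08)<\frac12$.

In part 2, $nq_{3D'+j}\le np^{2P+j}\le p^j$ for $j\ge0$. Thus $\sum_kw_k\exp(\eta k)=O(D')$ when $\eta D'$ is small enough. Since $D'=O(\ln n)$, condition (4) follows. ∎

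### B. Proof of Divergence

We use two consequences of classical results.

**Lemma 3.** Let $(u_\iota,\psi_\iota,H_\iota)$ be a family of points, real numbers, and vectors in a Euclidean space, and let $\nu>0$. Suppose that every ordered pair of members satisfies

$$\|H-H'\|\le\nu\|u-u'\|,\qquad|\psi'-\psi-\langle H,u'-u\rangle|\le\nu\|u-u'\|^2.\tag{9}$$

Then some $5\nu$-smooth function has value $\psi_\iota$ and gradient $H_\iota$ at every $u_\iota$.

*Proof:* By (9), members with the same point have the same data. Wells's theorem [15], [16, Theorem 3.4] gives a $\Lambda$-smooth extension provided that, for all pairs,

$$\psi'-\psi-\tfrac12\langle H+H',u'-u\rangle\le\tfrac\Lambda4\|u-u'\|^2-\tfrac1{4\Lambda}\|H-H'\|^2 .$$

Using (9) in both orders bounds the left side by $\nu\|u-u'\|^2$. For $\Lambda=5\nu$, the right side is at least $\frac65\nu\|u-u'\|^2$. ∎

**Lemma 4.** Every finite subset $\mathcal Z$ of a Euclidean space has a map $\Phi$ into dimension $O(\log(2|\mathcal Z|))$ whose first coordinate is $1$ and which satisfies $\|\Phi(z)\|\le2$ and

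$$\min\{1,\|z-z'\|\}\le\|\Phi(z)-\Phi(z')\|\le2\|z-z'\| .$$

*Proof:* The Gaussian kernel is positive definite [17], so there are unit vectors indexed by $\mathcal Z$ with inner products $\exp(-\|z-z'\|^2)$. Their distances lie between $\min\{1,\|z-z'\|\}$ and $\sqrt2\|z-z'\|$.

By the Johnson–Lindenstrauss lemma [18], these vectors and the origin can be mapped linearly into dimension $O(\log(2|\mathcal Z|))$ with all distances multiplied by factors in $[1,\sqrt2]$. Prepend a coordinate equal to $1$. ∎

**Parameters.** By scaling, take $L=1$. If $\gamma>2$, the function $\frac12\|x\|^2$ proves Theorem 2. If $q_{3D}=0$, or if $n$ is bounded by a constant, then $W=O(1)$, and a large enough $C$ forces $\gamma>2$. We may therefore assume that $\gamma\le2$, $q_{3D}>0$, and $n$ is large. Then $W\ge n^{1/4}$. Set

$$\alpha=8^{-D},\quad\theta=\frac\alpha{1500},\quad\sigma=\frac{1-p}2,\quad C_0=\frac2{\theta\sigma},\quad\rho=1-\frac\gamma4,$$

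and assume $\gamma\ge C_0/W$.

Let $K\ge3$ be the least integer with $\gamma n^{(K-2)/(2K-2)}\ge C_0$, and put $Q=KD$. A maximizer in (1) satisfies this inequality, so it is at least $K$. Therefore

$$nq_Q\ge W^2\ge\sqrt n,\qquad\gamma\sqrt{nq_Q}\ge C_0,\qquad\gamma\sqrt n\ge C_0\,n^{1/(2K-2)}.\tag{10}$$

In particular $Q=O(\log n)$, and $Q<B$ if $\ell<B$ almost surely.

We also have $\rho^Q\ge\alpha$. For $K=3$ this follows from $\rho\ge\frac12$. For $K\ge4$, minimality gives $\gamma<C_0n^{-1/4}$, so $\rho^Q\ge\frac12$ for large $n$.

Let $g=\theta\sigma\gamma\sqrt n$, so that $2n^{1/(2K-2)}\le g\le\sqrt n$. Define radii and amplitudes by

$$r_1=\sigma\sqrt{nq_Q},\qquad r_2=1,\qquad r_k=\sigma\sqrt n\quad(3\le k\le K),$$

$$b_0=b_1=1,\qquad b_k=g^{k-K}\quad(2\le k\le K).$$

They satisfy

$$b_k\le\theta\gamma\,r_kb_{k-1}\qquad(1\le k\le K).\tag{11}$$

For $k=1$ this follows from (10). For $k=2$ it follows from $g^{K-1}\ge\sqrt n$. For $k\ge3$ it is an equality.

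**Typical latencies.** Say that $j$ *reaches* $i$ at time $t$ if $j\ne i$ and $a_{ij}(t)=d$. For $j\neq i$ this is the event $\ell_{ij}(t-d)=d$, which has probability $1-p$. Let $\mathcal G_t$ be the event that both of the following hold.

- **(G1)** For all $i,i'$, at least $\sigma^2n+1$ indices $j$ are reached by $i'$ at time $t-D$ and reach $i$ at time $t$.
- **(G2)** For all $i\ne i'$, at least $2r_1^2$ indices $j$ satisfy $a_{ij}(t)\ge Q$ and reach $i'$ at time $t-Q+D$.

Both counts are binomial, with means at least $4\sigma^2(n-2)$ and $4\sigma^2(n-2)q_Q$ respectively. Chernoff's inequality, a union bound, and (10) give, for large $n$,

$$\mathbb P(\mathcal G_t^c)\le\pi:=e^{-n^{1/3}}.\tag{12}$$

Call a realization *typical up to $t$* if $\mathcal G_1,\dots,\mathcal G_t$ hold.

**Records.** For $t\ge0$ and levels $0\le k<K$, define vectors $\phi_i^k(t)$ recursively by

$$\phi_i^0(t)=1,\qquad\phi_i^k(t)=\Phi_k\big(z_i^{k-1}(t)/r_k\big)\quad(k\ge1),$$

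where $z_i^k(t)=0$ for $t<D$ and otherwise

$$z_i^k(t)=\Big(\mathbf 1_{\{a_{ij}(t)\le d\}}\,\rho^{\,d-a_{ij}(t)}\,\phi_j^k(t-D)\Big)_{j\in[n]}.$$

Here $\Phi_k$ is given by Lemma 4 on the finite set of possible arguments. For $t\ge D$ and $j\ne i$, entry $j$ of $z_i^k(t)$ equals $\phi^k_j(t-D)$ if $j$ reaches $i$ at time $t$, and equals zero otherwise.

Two facts follow by induction on $k$.

First, $z^k$ takes $\exp(O(n^{k+1}))$ possible values. Thus $\phi^k$ has dimension $O(n^k)$.

Second, distinct values of $z^k$ are at distance at least $n^{-k-1}$. To see this, note that each entry is a possible value of $\phi^k$ multiplied by a weight $0$, $1$, or $\rho^d$. Entries with different weights differ by at least $\min\{\alpha,\gamma/4\}\ge1/n$ in their first coordinate. For $k\geq1$, distinct entries with equal weights differ by at least $\alpha n^{-k}/\sqrt n\ge n^{-k-1}$, by Lemma 4 and $r_k\le\sqrt n$.

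Since $b_k\ge n^{-K/2}$, it follows that

$$\text{distinct values of }\big(b_kz_i^k(t)\big)_{0\le k<K}\text{ are at distance at least }n^{-2K}.\tag{13}$$

The next lemma shows that the records distinguish processors, even across different realizations.

**Lemma 5.** Consider two realizations that are typical up to $t\ge Q$, and mark quantities in the second by primes. If $i\ne i'$, then at least one of the following holds:

- **(a)** At least $r_1^2$ indices $j$ satisfy $a_{ij}(t)\ge Q>a'_{i'j}(t)$.
- **(b)** $\|z_i^{K-1}(t)-z_{i'}'^{\,K-1}(t)\|\ge r_K$.

*Proof:* Put $t_k=t-Q+kD$, so that $t_0\ge0$ and $t_K=t$. Call $j$ *marked at level $k$* if $\|\phi_j^k(t_k)-\phi_j'^{\,k}(t_k)\|\ge1$.

We use the following observation. Suppose that $j$ is marked at level $k-1$ and reaches $l$ at time $t_k$ in the first realization. For any $l'\ne j$, entry $j$ of $z_{l'}'^{\,k-1}(t_k)$ is either zero or $\phi_j'^{\,k-1}(t_{k-1})$. In both cases it differs from entry $j$ of $z_l^{k-1}(t_k)$ by at least $1$.

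Assume that (a) fails. By (G2), at least $r_1^2$ indices $j$ reach $i'$ at time $t_1$ in the first realization and satisfy $a'_{i'j}(t)\ge Q$. Ages increase by at most one per step, so these indices satisfy $a'_{i'j}(t_1)\ge D$. Their entries equal $1$ in $z^0_{i'}(t_1)$ and $0$ in $z_{i'}'^{\,0}(t_1)$. By Lemma 4, $i'$ is marked at level 1.

Since $r_2=1$, the observation shows that every processor reached by $i'$ at time $t_2$ in the first realization is marked at level 2. By (G1) at time $t_3$ and the observation,

$$\|z_l^2(t_3)-z_{l'}'^{\,2}(t_3)\|\ge\sigma\sqrt n\qquad\text{for all }l,l' .$$

If $K=3$, this proves (b). Otherwise every processor is marked at level 3. Repeating the last step at levels $3,\dots,K-1$ proves (b). ∎

**Prescribed trajectories.** Define scales by

$$s_t=\theta\gamma^2n^{-(t+1)/2}\quad(0\le t<Q),\qquad s_t=2^{1/Q}s_{t-1}\quad(t\ge Q).$$

Put $S_t=\sqrt n\,s_t$ for $t<Q$ and $S_t=s_t$ for $t\ge Q$. Then

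$$s_t\le S_t\le2s_\tau\qquad\text{whenever }\max\{0,t-Q\}\le\tau<t.\tag{14}$$

Each block consists of one *clock* coordinate and $M=\lceil4Q^2\log_2n\rceil$ orthogonal *slots*, indexed by time modulo $M$. Each slot has room for one vector of every level.

The *write* $y_i(t)$ equals $s_t\big(b_k\phi_i^k(t)\big)_{0\le k<K}$ in slot $t$ and zero elsewhere. Since $g\ge2$, we have $\|y_i(t)\|\le3s_t$.

Let $x_i(0)$ have clock coordinate $1$ and empty slots. For every realization, prescribe

$$x_i(t+1)=\rho\,x_i(t)+y_i(t).\tag{15}$$

Thus a write made at time $\tau$ appears in $x_i(t)$, for $t>\tau$, with factor $\rho^{t-1-\tau}$.

Fix $t$, and consider a local copy at any time up to $t$. For $t-Q\le\tau\le t$, slot $\tau$ contains only writes made at time $\tau$ and writes made at or before time $t-M$. Call the latter the *residue*. Its norm is at most

$$R_t:=3\sqrt n\sum_{0\le\tau\le t-M}s_\tau\le12Q\,n^{(Q+1)/2}\,2^{-M/Q}s_t\le\tfrac18n^{-2K}s_t.\tag{16}$$

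Here we used $\frac12n^{-Q/2}2^{\tau/Q}\le s_\tau/s_0\le2^{\tau/Q}$.

**Interpolation data.** For every $t\ge0$, every realization typical up to $t$, and every $i$, take the point $u=x^i(t)$ determined by (15). Assign it a vector $H$ as follows.

- If $t<Q$, every block of $H$ equals $-y_i(t)/\gamma$.
- If $t\ge Q$, block $i$ of $H$ equals $-y_i(t)/\gamma$, and the other blocks vanish.

Assign it the value $\psi=\langle H,u\rangle$. Also include the origin, with $H=0$ and $\psi=0$.

The vector $H$ lies in slot $t$, where $u$ contains only residue. Therefore

$$\|H\|\le3S_t/\gamma,\qquad|\psi|\le\|H\|R_t.\tag{17}$$

**Lemma 6.** These data satisfy (9) with $\nu=36\theta/\alpha$.

*Proof:* Consider two members of the family, with points $u$ and $u'$.

*Case 1: both have the same time $t$, and either $t<Q$ or they belong to the same processor.* Here

$$\psi'-\psi-\langle H,u'-u\rangle=\langle H'-H,u'\rangle,$$

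which is at most $\|H-H'\|R_t$ in absolute value. If $H=H'$, there is nothing to prove.

Otherwise $t\ge D$. Up to residue, slot $t-D$ of $u$ contains $\xi=s_{t-D}\big(b_kz_i^k(t)\big)_k$. Define $\xi'$ in the same way for $u'$. By Lemma 4, (11), and (14),

$$\|H-H'\|^2=\frac{S_t^2}{\gamma^2}\sum_{k=1}^{K-1}b_k^2\|\phi^k-\phi'^{\,k}\|^2\le4\theta^2S_t^2\sum_{k=0}^{K-2}b_k^2\|z^k-z'^{\,k}\|^2\le16\theta^2\|\xi-\xi'\|^2 .$$

In particular $\xi\ne\xi'$, so (13), (14), and (16) give $\|\xi-\xi'\|\ge4R_t$. Hence

$$\|u-u'\|\ge\|\xi-\xi'\|-2R_t\ge\tfrac12\|\xi-\xi'\|\ge R_t .$$

Both inequalities in (9) follow with constant $8\theta\le\nu$.

*Case 2: all other pairs of distinct members.* We claim that

$$\|u-u'\|\ge\frac{\alpha S_t}{4\theta\gamma}\tag{18}$$

whenever $t$ is the time of either member.

Given (18), inequalities (16) and (17) show that each member satisfies $\|H\|\le(12\theta/\alpha)\|u-u'\|$ and $|\psi|\le(12\theta/\alpha)\|u-u'\|^2$. The triangle inequality then gives (9). We prove (18) in three situations.

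*(i) Equal times $t\ge Q$ and different processors.* Apply Lemma 5.

Under (a), there are at least $r_1^2$ blocks in which the level-0 write of time $t-Q$ is absent from $u$ and is present in $u'$ with size at least $\alpha s_{t-Q}$. Thus $\|u-u'\|\ge\alpha r_1s_{t-Q}-2R_t$.

Under (b), level $K-1$ of slot $t-D$ gives $\|u-u'\|\ge b_{K-1}r_Ks_{t-D}-2R_t$.

By (11), both $r_1$ and $b_{K-1}r_K$ are at least $1/(\theta\gamma)$. In either case, (14) and (16) give

$$\|u-u'\|\ge\frac{\alpha s_t}{2\theta\gamma}-\frac{s_t}4\ge\frac{\alpha s_t}{4\theta\gamma}.$$

*(ii) The point $u$ has time $t\ge Q$, and $u'$ has an earlier time or is the origin.* By (G1), $u$ contains the level-0 write of time $t-D$, with size $s_{t-D}$, in at least $\sigma^2n+1$ blocks. The point $u'$ can contain that write only in its own processor's block. Therefore

$$\|u-u'\|\ge\sigma\sqrt n\,s_{t-D}-2R_t .$$

Since $\sigma\sqrt n\ge r_1$, (18) follows for $t$ as in (i). It also follows for the earlier time if that time is at least $Q$, because $S_\tau$ increases for $\tau\ge Q$.

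*(iii) The point $u$ has time $t<Q$, and $u'$ has a different time or is the origin.* The smallest clock coordinate of a local copy at time $t$ is $\rho^t$, attained in the processor's own block. The smallest clock coordinate is a 1-Lipschitz function of the point. Hence

$$\|u-u'\|\ge\rho^t(1-\rho)\ge\alpha\gamma/4 .$$

This implies (18) for $t$, because $S_t\le\theta\gamma^2$.

These situations cover the times of both members of every pair in Case 2. ∎

*Proof of Theorem 2:* Since $5\nu=0.12<\frac18$, Lemmas 3 and 6 give a $\frac18$-smooth function $\psi$ that interpolates the data. Define

$$f(x)=\tfrac18\|x\|^2+\psi(x).$$

This function is $\frac18$-strongly convex and $\frac38$-smooth, with minimum value $0$ at the origin. It is nonrandom, because the data include all typical realizations. Its dimension is $n^{O(Q)}$.

For a realization typical up to $t$, the prescribed local copies satisfy

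$$\nabla_if(x^i(t))=\tfrac14x_i(t)-y_i(t)/\gamma .$$

By induction, Algorithm 1 follows (15) as long as the realization remains typical.

All level-0 entries are nonnegative, so $\|x(t)\|^2\ge ns_{t-1}^2$ for $t\ge1$. Also $\|x(0)\|^2=n$. Using $\gamma\ge1/(\theta\sqrt n)$, we obtain

$$\frac{F(t)}{F(0)}\ge\frac{s_{t-1}^2}3\ge\frac{\theta^2\gamma^4}{12}\,n^{-Q}\,4^{t/Q}\ge n^{-Q-2}\,4^{t/Q}.$$

Together with (12) and a union bound, this proves (3).

It remains to treat the expectation. The event $\mathcal G_t$ depends only on messages sent at times $t-Q+1,\dots,t$. It is therefore independent of the joint family of all but at most $2Q$ of the other events.

The Lovász local lemma [19, Lemma 5.1.1] states that, under this dependence, if $\mathbb P(\mathcal G_t^c)\le\chi(1-\chi)^{2Q}$ for some $\chi\in(0,1)$ and all $t$, then $\mathbb P(\mathcal G_1\cap\dots\cap\mathcal G_T)\ge(1-\chi)^T$. For large $n$ we may take $\chi=2\pi$, and $1-2\pi\ge2^{-1/Q}$. Hence

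$$\mathbb EF(T)\ge n^{-Q-2}\,2^{T/Q}F(0)\longrightarrow\infty .\qquad∎$$
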